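# THE ERROR FLOOR OF FORWARD-BACKWARD PERSONALIZATION: IN HIGH DIMENSION, SPARSITY AND LOW RANK CAN BE DEBIASED SEPARATELY BUT NOT JOINTLY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Personalized federated learning with forward-backward envelopes (pFedFBE) passes minibatch gradients through a proximal operator. With $b$ samples of variance $\sigma^2$, the resulting bias leaves a floor of order $\sigma^2/b$ in its bound on the squared gradient norm. We determine how far this floor can be lowered when each client holds $b$ independent samples, stationarity refers to the population losses, and the number of clients tends to infinity. We assume global smoothness and variance bounds and take $b$ above an explicit threshold. For the $\ell_1$ norm, the group Lasso and the nuclear norm, the optimal worst-case floor is $\Theta(\sigma^2/b^2)$ in every dimension. For the sum of the $\ell_1$ norm and the nuclear norm, it is $\Theta(\sigma^2/b)$ on sufficiently large matrices, and at least $\sigma^2b^{-1-o(1)}$ already on matrices of size polynomial in $b$. The lower bounds hold for all algorithms.

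## 1 INTRODUCTION

In federated learning, a server trains a model on data that remain with many clients (McMahan et al., 2016). When the model should be sparse or of low rank, the task becomes federated composite optimization (Yuan et al., 2021),

$$\min_{w\in\mathbb R^d}\ \frac1N\sum_{i=1}^N\big(f_i(w)+h(w)\big),\qquad f_i(w)=\mathbb E\,\tilde f_i(w,\xi_i),\tag{1}$$

with smooth losses $f_i$ and a convex nonsmooth regularizer $h$. The paper *Personalized federated composite learning with forward-backward envelopes*, cited below as (PFCL), personalizes (1) by replacing each $f_i+h$ with its forward-backward envelope (FBE) (Stella et al., 2017). Its algorithm, pFedFBE, evaluates $\mathrm{prox}_h$ at a noisy point and is therefore biased. Accordingly, Theorem 1 of (PFCL) contains a term that does not decay with the number of rounds. For population losses and minibatches of $b$ independent samples, this term is $16\sigma^2/b$. A client that owns only $b$ samples cannot enlarge its minibatch. We ask whether a better algorithm, helped by many clients, can lower the floor.

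Biases of this kind are studied in conditional stochastic optimization (Hu et al., 2020). He and Kasiviswanathan (2023) reduce them by extrapolation, assuming higher derivatives and higher moments, and leave the nonsmooth case for future work. For nonsmooth functions of scalar parameters, polynomial approximation and moment matching give sharp results (Lepski et al., 1999; Cai and Low, 2011). The closest of these concern populations of coins tossed $b$ times each, where the error improves from $b^{-1/2}$ to $b^{-1}$ (Tian et al., 2017; Vinayak et al., 2019). The same improvement occurs in quantum estimation of a scalar mean (Kothari and O'Donnell, 2023). It disappears for a mean vector whose dimension exceeds $b$ (Cornelissen et al., 2022). These results do not give a dimension-free bound for singular value thresholding, which couples all entries of a matrix.

The sum of the $\ell_1$ norm and the nuclear norm is a standard penalty for imposing both structures (Richard et al., 2012). Oymak et al. (2015) showed that, in order of magnitude, it needs as many linear measurements as the better of its two parts. We find a different limitation: its error floor is worse than that of either part.

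**Our Contributions.** All floors below are worst-case values over the instances of Assumption 1, as $N\to\infty$.

- We construct an estimator of singular value thresholding at an unknown mean matrix. From $b$ samples, its bias is $O(\sigma/b)$ in Frobenius norm. The bound contains no dimension or logarithmic factor, uses only second moments, and requires no knowledge of $\sigma$.

- For the $\ell_1$, $\ell_2$, group Lasso and nuclear norms with weight $\tau$, we show that the optimal floor is $\Theta(\sigma^2/b^2)$ when $b\ge\max\{5,\sigma/\tau\}$. This covers the three regularizers in the experiments of (PFCL).

- For $\tau_1\|w\|_1+\tau_2\|w\|_*$ on $m\times m$ matrices, with $b\ge\max\{5,\sigma^2/\min(\tau_1,\tau_2)^2\}$, we show that the order $\sigma^2/b$ is optimal once $m\ge\exp(C_\epsilon b^\epsilon)$, for any fixed $\epsilon>0$. A size polynomial in $b$ already forces $\sigma^2b^{-1-o(1)}$.

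**Notations.** The symbol $\|\cdot\|$ is the Euclidean or Frobenius norm. The operator, nuclear and entrywise $\ell_1$ norms are $\|\cdot\|_{\rm op}$, $\|\cdot\|_*$ and $\|\cdot\|_1$. Singular values $s_1(A)\ge s_2(A)\ge\cdots$ are padded with zeros. We write $\mathrm{Re}\,A=(A+A^*)/2$, and $|A|=(A^2)^{1/2}$ for symmetric $A$. The variance of $X$ is $\mathbb E\|X-\mathbb EX\|^2$, and $\mathrm{prox}_h(y)=\arg\min_u h(u)+\frac12\|u-y\|^2$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 2 DEBIASED PERSONALIZATION WITH FORWARD-BACKWARD ENVELOPES

### 2.1 PROBLEM FORMULATION

Let each $f_i$ be $L$-smooth, and fix $\lambda>L>0$. The personalized model of (PFCL) minimizes $F=\frac1N\sum_iF_i$, where

$$F_i(w)=\min_\theta\ f_i(w)+\langle\nabla f_i(w),\theta-w\rangle+h(\theta)+\frac\lambda2\|\theta-w\|^2 .$$

Throughout, $h$ is a norm. By homogeneity, the gradient formula of Stella et al. (2017) becomes

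$$\nabla F_i(w)=\Big(I-\frac1\lambda\nabla^2f_i(w)\Big)\Big(\lambda w-\mathrm{prox}_h\big(\lambda w-\nabla f_i(w)\big)\Big).\tag{2}$$

Client $i$ holds $b$ independent copies $\xi_{i,1},\dots,\xi_{i,b}$ of $\xi_i$, independently of the other clients. An *algorithm* is any randomized rule that maps the $Nb$ functions $\tilde f_i(\cdot,\xi_{i,l})$ to a point $\hat w$. Its communication and computation are unrestricted.

We compare two regularizers. For the first, the coordinates of $w$ are partitioned into matrices $w_g$ of arbitrary shapes, and

$$h(w)=\tau\sum_g\|w_g\|_*,\qquad\tau>0.\tag{3}$$

Blocks of size $1\times1$ give the Lasso. Columns give the $\ell_2$ norm and the group Lasso, and a single block gives the nuclear norm. The second regularizer is

$$h(w)=\tau_1\|w\|_1+\tau_2\|w\|_*,\qquad w\in\mathbb R^{m\times m},\quad\tau:=\min\{\tau_1,\tau_2\}>0.\tag{4}$$

### 2.2 DEBIASED PFEDFBE: ALGORITHM

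We first estimate $|\mathbb EX|$ for a random real symmetric matrix $X$. Fix an integer $n\ge2$, and put $q=2n$ and $\varrho=1-1/n$. Let $J$ be the Jackson kernel, the probability density on $[-\pi,\pi]$ proportional to $(\sin(n\theta/2)/\sin(\theta/2))^4$. Define

$$\alpha_j=\varrho^j\int e^{\mathrm ij\theta}J(\theta)\,d\theta,\qquad Z=2\pi\sum_{j=1}^qj\alpha_j .$$

Given real symmetric matrices $X_1,\dots,X_q$ and a scale $\kappa>0$, form the unitary Cayley transforms $W_l=(\kappa I+\mathrm iX_l)(\kappa I-\mathrm iX_l)^{-1}$. With indices read modulo $q$, set

$$T_\kappa=\frac1q\sum_{a=1}^{q}\sum_{j=1}^q(-1)^j\alpha_j\sum_{l=1}^j(-2)^l\sum_{\substack{j_1+\dots+j_l=j\\ j_1,\dots,j_l\ge1}}\mathrm{Re}\big(W_{a+1}^{j_1}\cdots W_{a+l}^{j_l}\big),\tag{5}$$

$$\mathcal A(X_1,\dots,X_q)=\frac1Z\int_0^\infty\Big(2\sum_{j=1}^q\alpha_jI-T_\kappa\Big)\,d\kappa .\tag{6}$$

The Cayley phase is borrowed from Kothari and O'Donnell (2023). The polynomial method (Beals et al., 2001) and the transducers of Belovs et al. (2024) suggested turning it into a classical estimator. Our proofs use no quantum result.

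For a block $Y$, let $\mathcal H(Y)=\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix}$. Soft thresholding is the odd function $x+\frac12(|x-\tau|-|x+\tau|)$. Hence the proximal operator of (3) maps $Y$ to

$$Y+\tfrac12\big[\,|\mathcal H(Y)-\tau I|-|\mathcal H(Y)+\tau I|\,\big]_{12},$$

where $[\cdot]_{12}$ is the entrywise real part of the upper right block. For samples $Y_1,\dots,Y_q$ with average $\bar Y$, we define, block by block,

$$\widehat{\mathrm{prox}}(Y_1,\dots,Y_q)=\bar Y+\tfrac12\Big[\mathcal A\big((\mathcal H(Y_l)-\tau I)_{l}\big)-\mathcal A\big((\mathcal H(Y_l)+\tau I)_{l}\big)\Big]_{12}.\tag{7}$$

---
**Algorithm 1:** Debiased pFedFBE

**input:** an integer $n$ with $2\le n\le(b-1)/2$. Set $w_0=0$, $K=\lceil\sqrt N\rceil$ and $\eta=K^{-1/2}$.

**for** $k=0,\dots,K-1$ **do**

1. Choose $i$ uniformly among the clients not yet visited.
2. From its first $b-1$ samples, form $q$ disjoint groups of size $\lfloor(b-1)/q\rfloor$.
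3. Let $Y_l$ be $\lambda w_k$ minus the average sample gradient at $w_k$ in group $l$.
4. Compute $g_i(w_k)=\big(I-\frac1\lambda\nabla^2\tilde f_i(w_k,\xi_{i,b})\big)\big(\lambda w_k-\widehat{\mathrm{prox}}(Y_1,\dots,Y_q)\big)$.
5. Set $w_{k+1}=w_k-\eta g_i(w_k)$.

**output:** $\hat w$, drawn uniformly from $w_0,\dots,w_{K-1}$.

---

The *plug-in version* uses $\mathrm{prox}_h(\bar Y)$ in step 4, as pFedFBE does.

## 3 CONVERGENCE

We work with a global form of the assumptions in (PFCL).

**Assumption 1** *The following hold for all $i$ and all $w\in\mathbb R^d$.*

(A1) *The function $f_i+h$ is coercive, and $F(0)-\inf F\le B$.*

(A2) *The function $f_i$ is twice continuously differentiable with $\|\nabla^2f_i(w)\|_{\rm op}\le L$. The gradient $\nabla f_i(w)$ and all subgradients of $h$ have norm at most $B$.*

(A3) *The Hessian $\nabla^2f_i$ is $B$-Lipschitz.*

(A4) *The sample gradient and the sample Hessian are unbiased, with variances at most $\sigma^2$ and $B^2$, respectively.*

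Bounded client diversity follows from (A2). The single letter $B$ collects the constants that do not enter the floor of (PFCL), and $C_*$ denotes a constant depending only on $(B,\lambda,\sigma)$. For fixed $L,\lambda,\sigma$, let $\mathcal I_N(B)$ be the set of instances with $N$ clients that satisfy Assumption 1. The *optimal floor* is

$$\mathcal E(h,b)=\sup_{B<\infty}\ \limsup_{N\to\infty}\ \inf_{\rm algorithms}\ \sup_{\mathcal I_N(B)}\ \mathbb E\|\nabla F(\hat w)\|^2 .$$

The main estimate is the following bound on the bias of (6).

**Lemma 1** *Let $X_1,\dots,X_q$ be i.i.d. real symmetric matrices of any size, with mean $M$ and variance $\gamma^2$. Then $\big\|\mathbb E\mathcal A(X_1,\dots,X_q)-|M|\big\|\le C\gamma/n$.*

The next lemma bounds the distance to the plug-in estimate, again without reference to the size of the matrices.

**Lemma 2** *For real symmetric $X_1,\dots,X_q$ with average $\bar X$,*

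$$\big\|\mathcal A(X_1,\dots,X_q)-|\bar X|\big\|^2\le C^n\sum_l\|X_l-\bar X\|^2 .$$

Together they control the gradient estimate.

**Lemma 3** *Suppose that Assumption 1 holds and $h$ is given by (3). For each fixed $w$,*

$$\|\mathbb Eg_i(w)-\nabla F_i(w)\|\le\frac{C\sigma}{\sqrt{bn}},\qquad\mathbb E\|g_i(w)\|^2\le C_*C^n .$$

*For the plug-in version and any norm $h$, the two bounds are $C\sigma/\sqrt b$ and $C_*$.*

**Theorem 1** *Suppose that Assumption 1 holds and $2\le n\le(b-1)/2$. For the regularizer (3), Algorithm 1 satisfies*

$$\mathbb E\|\nabla F(\hat w)\|^2\le\frac{C\sigma^2}{bn}+\frac{C_*C^n}{N^{1/4}} .$$

*For any norm $h$, the plug-in version satisfies $\mathbb E\|\nabla F(\hat w)\|^2\le C\sigma^2/b+C_*N^{-1/4}$.*

**Remark.** Taking $n=\lfloor(b-1)/2\rfloor$ gives the floor $O(\sigma^2/b^2)$, although the bound reaches this level only when $N$ is exponential in $b$. For fewer clients, taking $n$ to be a small multiple of $\min\{b,\log N\}$ gives $C\sigma^2/(b\min\{b,\log N\})+C_*N^{-1/8}$. The first term has the same form as the squared optimal error for coins (Vinayak et al., 2019).

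## 4 LOWER BOUNDS

Both lower bounds use two populations of clients that generate identically distributed data.

Let $Q_j$ be finitely many finitely supported laws with means $\mu_j$ and variances at most $\sigma^2$. Let $\pi^0,\pi^1$ be probability vectors. We call these data a *matched pair with gap $\delta$* for a map $\Psi$ if

$$\sum_j\pi^0_jQ_j^{\otimes b}=\sum_j\pi^1_jQ_j^{\otimes b},\qquad\Big\|\sum_j(\pi^0_j-\pi^1_j)\Psi(\mu_j)\Big\|\ge\delta .\tag{8}$$

An estimator based on $b$ samples has the same expectation under both mixtures. As an estimator of $\Psi(\mu_j)$, it therefore has bias at least $\delta/2$ under some $Q_j$. The following lemma transfers this obstruction to optimization.

**Lemma 4** *Let $h$ be a norm with $h\ge\tau\|\cdot\|$. If $\mathrm{prox}_h$ has a matched pair with gap $\delta$, then $\mathcal E(h,b)\ge\min\{\delta,\tau\}^2/800$. The hard instances have convex losses and a common, noiseless Hessian.*

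### 4.1 FEDERATED LASSO AND NUCLEAR NORM REGULARIZATION

**Theorem 2** *Let $h$ be given by (3), in any dimension, and let $b\ge\max\{5,\sigma/\tau\}$. Then*

$$c\,\frac{\sigma^2}{b^2}\le\mathcal E(h,b)\le C\,\frac{\sigma^2}{b^2}.$$

The lower bound applies classical moment matching to a single coordinate. Thus a matrix of any size has, up to a constant, the same floor as one scalar.

### 4.2 FEDERATED SPARSE AND LOW-RANK REGULARIZATION

For (4), the dimension matters. We first show that its proximal operator can imitate the projection onto a section of the nonnegative orthant.

**Lemma 5** *Let $S\subset\mathbb R^k$ be a subspace containing a vector $y^\circ$ whose entries are all at least one. Put $\mathcal K=S\cap\mathbb R^k_+$ and $\Gamma=\|y^\circ\|$. Let $h$ be given by (4) with $m\ge\lceil4\Gamma^2\rceil(k+1)$. There are matrices $A,A'$ and a linear isometry $\iota:\mathbb R^k\to\mathbb R^{m\times m}$ such that*

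$$\lim_{\omega\to\infty}\big(\mathrm{prox}_h(\omega A+A'+\iota x)-\omega A\big)=\iota\,\Pi_{\mathcal K}(x)\qquad\text{whenever }\|x\|\le\tau,$$

*where $\Pi_{\mathcal K}$ is the Euclidean projection onto $\mathcal K$.*

Next we construct a cone whose projection recovers a bit that $b$ samples do not reveal. The construction iterates the secret sharing scheme of Shamir (1979) and describes it by local marginals, as in linear programming decoding (Feldman et al., 2005). The connection between secret sharing and polynomial approximation is developed by Bogdanov et al. (2016).

**Lemma 6** *Let $D\ge1$ be an integer and $t=\lceil(b+1)^{1/D}\rceil$. There is a cone as in Lemma 5, with $k,\Gamma\le(4t)^{C(t+D)}$, such that $\Pi_{\mathcal K}$ has a matched pair with gap $4^{-D}\sigma/(91\sqrt b)$. All means in the pair have norm at most $\sigma/\sqrt b$.*

**Theorem 3** *Let $h$ be given by (4) and let $b\ge\max\{5,\sigma^2/\tau^2\}$. For an integer $D\ge1$, put $t=\lceil(b+1)^{1/D}\rceil$. If $m\ge(4t)^{C(t+D)}$, then*

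$$c\,16^{-D}\,\frac{\sigma^2}{b}\le\mathcal E(h,b)\le C\,\frac{\sigma^2}b .$$

*In particular:*

(i) *For each $\epsilon>0$ there are $c_\epsilon,C_\epsilon>0$ such that $\mathcal E(h,b)\ge c_\epsilon\sigma^2/b$ whenever $m\ge\exp(C_\epsilon b^\epsilon)$.*

(ii) *If $m\ge b^C$, then $\mathcal E(h,b)\ge c\,\sigma^2b^{-1-C/\log\log b}$.*

**Remark.** The proximal operator of (4) is computed iteratively in practice, whereas (PFCL) assumes a closed form. Theorem 3 holds even when exact evaluations are free. In the hard instances, $B$ may depend on $b$ and on the dimension, but not on $N$. The lower bounds concern population losses with $b$ samples per client. They do not apply to the empirical objective or to clients with unlimited fresh data.

## 5 CONCLUSION

With $b$ samples per client and arbitrarily many clients, the best floor for FBE personalization depends on the regularizer. Under Assumption 1 and for $b$ above the stated thresholds, the order $\sigma^2/b$ of pFedFBE improves to exactly $\sigma^2/b^2$ for the $\ell_1$ norm and for the nuclear norm. It cannot be improved for their sum on large matrices. We have not determined the floors for total variation or for monotonicity constraints.

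## REFERENCES

(PFCL) Personalized federated composite learning with forward-backward envelopes. Manuscript.

R. Beals, H. Buhrman, R. Cleve, M. Mosca, and R. de Wolf. Quantum lower bounds by polynomials. *J. ACM*, 2001.

A. Belovs, S. Jeffery, and D. Yolcu. Taming quantum time complexity. *Quantum*, 2024.

R. Bhatia. *Matrix Analysis*. Springer, 1997.

A. Bogdanov, Y. Ishai, E. Viola, and C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*, 2016.

T. Cai and M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 2011.

A. Cornelissen, Y. Hamoudi, and S. Jerbi. Near-optimal quantum algorithms for multivariate mean estimation. *STOC*, 2022.

R. DeVore and G. Lorentz. *Constructive Approximation*. Springer, 1993.

J. Feldman, M. Wainwright, and D. Karger. Using linear programming to decode binary linear codes. *IEEE Trans. Inf. Theory*, 2005.

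L. He and S. Kasiviswanathan. Debiasing conditional stochastic optimization. arXiv:2304.10613, 2023.

Y. Hu, S. Zhang, X. Chen, and N. He. Biased stochastic first-order methods for conditional stochastic optimization and applications in meta learning. *NeurIPS*, 2020.

R. Kothari and R. O'Donnell. Mean estimation when you have the source code; or, quantum Monte Carlo methods. *SODA*, 2023.

O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.

H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. arXiv:1602.05629, 2016.

S. Oymak, A. Jalali, M. Fazel, Y. Eldar, and B. Hassibi. Simultaneously structured models with application to sparse and low-rank matrices. *IEEE Trans. Inf. Theory*, 2015.

E. Richard, P.-A. Savalle, and N. Vayatis. Estimation of simultaneously sparse and low rank matrices. *ICML*, 2012.

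A. Shamir. How to share a secret. *Commun. ACM*, 1979.

L. Stella, A. Themelis, and P. Patrinos. Forward-backward quasi-Newton methods for nonsmooth optimization problems. *Comput. Optim. Appl.*, 2017.

K. Tian, W. Kong, and G. Valiant. Learning populations of parameters. *NeurIPS*, 2017.

R. K. Vinayak, W. Kong, G. Valiant, and S. Kakade. Maximum likelihood estimation for learning populations of parameters. *ICML*, 2019.

G. A. Watson. Characterization of the subdifferential of some matrix norms. *Linear Algebra Appl.*, 1992.

H. Yuan, M. Zaheer, and S. Reddi. Federated composite optimization. *ICML*, 2021.

# A APPENDIX

## A.1 PRELIMINARIES

We use three standard inequalities (Bhatia, 1997):

$$s_{j+l-1}(A+A')\le s_j(A)+s_l(A'),\qquad s_{j+l-1}(AA')\le s_j(A)s_l(A'),\qquad|\mathrm{tr}(A^*A')|\le\sum_ls_l(A)s_l(A').$$

The last one lets us integrate over all scales without a logarithmic loss.

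**Lemma 7** *Let $\nu\ge1$ be an integer, and let $(E_\kappa)_{\kappa>0}$ be a continuous family of matrices. Suppose that $s_{\nu(j-1)+1}(E_\kappa)\le\min\{\beta_0,\beta_j\kappa^{-2}\}$ for all $j\ge1$. Then $\|\int_0^\infty E_\kappa\,d\kappa\|^2\le4\nu\beta_0\sum_{j\ge1}\beta_j$.*

*Proof.* We have $\int_0^\infty\min\{\beta_0,\beta_j\kappa^{-2}\}\,d\kappa=2\sqrt{\beta_0\beta_j}$. For any $A$ with $\|A\|=1$, it follows that

$$\Big|\mathrm{tr}\Big(A^*\!\int E_\kappa\,d\kappa\Big)\Big|\le\sum_ls_l(A)\int s_l(E_\kappa)\,d\kappa\le\sum_l2s_l(A)\sqrt{\beta_0\beta_{\lceil l/\nu\rceil}} .$$

The Cauchy–Schwarz inequality finishes the proof. ∎

**The kernel.** The Jackson kernel satisfies $\int\theta^2J\le C/n^2$ (DeVore and Lorentz, 1993, Chapter 7). It is a normalized square of the Fejér kernel, so its $j$-th Fourier coefficient is $\sum_l\phi_l\phi_{j-l}/\sum_l\phi_l^2$ with $\phi_l=(n-|l|)_+$. Thus $0\le\alpha_j\le1$, and $\alpha_j=0$ for $j>q$. For $1\le j\le n/2$, the numerator is at least $(n/2)^3$, the denominator is at most $n^3$, and $\varrho^j\ge1/2$. Hence

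$$Z\ge cn^2 .\tag{9}$$

**The integral.** The sum (5) contains at most $q2^q$ unitary words $U$, each with at most $q$ factors. Since

$$\sum_l(-2)^l\binom{j-1}{l-1}=2(-1)^j,\qquad\sum_l2^l\binom{j-1}{l-1}=2\cdot3^{j-1},$$

their coefficients sum to $2\sum_j\alpha_j$, and the absolute values sum to at most $3^q$. Moreover, $I-\mathrm{Re}\,U=\frac12(U-I)^*(U-I)$ and $\|U-I\|_{\rm op}\le\min\{2,2q\max_l\|X_l\|_{\rm op}/\kappa\}$. The operator norm of the integrand in (6) therefore has integral at most $C^n\max_l\|X_l\|_{\rm op}$. So (6) converges absolutely, and expectations may be taken inside it.

**Equal arguments.** If every $X_l$ equals $X$, then $T_\kappa=2\sum_j\alpha_j\cos(2j\arctan(X/\kappa))$. The substitution $\kappa=|x|\cot\varphi$ gives

$$\int_0^\infty\big(1-\cos(2j\arctan(x/\kappa))\big)d\kappa=|x|\int_0^{\pi/2}\frac{2\sin^2j\varphi}{\sin^2\varphi}\,d\varphi=\pi j|x| .$$

Consequently,

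$$\mathcal A(X,\dots,X)=|X| .\tag{10}$$

## A.2 PROOF OF LEMMA 1

Let $X=X_1$ and $W=W_1$. For $|z|<1$, define

$$\mathcal C(z)=\mathbb E\big[(I-zW)(I+zW)^{-1}\big]=I+2\sum_{j\ge1}(-z)^j\,\mathbb EW^j .$$

Let $\mathcal C_0$ be the same function for the constant matrix $M$. As $W$ is unitary, $\mathrm{Re}\,\mathcal C(z)\succeq\frac{1-|z|}{1+|z|}I$. Hence $\mathcal C^{-1}$ is analytic in the unit disc, and $\|\mathcal C^{-1}\|_{\rm op}\le2n$ on $|z|=\varrho$. The same holds for $\mathcal C_0$.

Expanding $\mathcal C^{-1}=\sum_l(I-\mathcal C)^l$ near zero shows that its $j$-th Taylor coefficient, for $j\ge1$, is

$$(-1)^j\sum_{l=1}^j(-2)^l\sum_{j_1+\dots+j_l=j}\mathbb EW^{j_1}\cdots\mathbb EW^{j_l}.$$

The matrices $W_{a+1},\dots,W_{a+l}$ in (5) are independent. Therefore $I+\mathbb ET_\kappa=\mathrm{Re}\int\mathcal C(\varrho e^{\mathrm i\theta})^{-1}J(\theta)\,d\theta$. Subtracting the same identity for $M$ and using (10), we obtain

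$$\mathbb E\mathcal A-|M|=-\frac1Z\,\mathrm{Re}\int_0^\infty\!\!\int_{-\pi}^{\pi}E_{\kappa,\theta}\,J(\theta)\,d\theta\,d\kappa,\qquad E_{\kappa,\theta}=\big(\mathcal C^{-1}-\mathcal C_0^{-1}\big)(\varrho e^{\mathrm i\theta}).\tag{11}$$

Fix $z=\varrho e^{\mathrm i\theta}$. Put $G=\big((1+z)I-\mathrm i(1-z)X/\kappa\big)^{-1}$, and define $G_0$ with $M$ in place of $X$. Direct calculation gives

$$(I-zW)(I+zW)^{-1}=\big((1-z)I-\mathrm i(1+z)X/\kappa\big)G=\frac{1+z}{1-z}I-\frac{4z}{1-z}G .\tag{12}$$

With $\Delta=X-M$, two applications of the resolvent identity give

$$G-G_0=\frac{\mathrm i(1-z)}\kappa G_0\Delta G_0-\frac{(1-z)^2}{\kappa^2}G_0\Delta G\Delta G_0 .$$

The first term has mean zero. Using (12) and $\mathcal C^{-1}-\mathcal C_0^{-1}=-\mathcal C^{-1}(\mathcal C-\mathcal C_0)\mathcal C_0^{-1}$, we find

$$E_{\kappa,\theta}=-\frac{4z(1-z)}{\kappa^2}\,\mathcal C^{-1}G_0\,\mathbb E[\Delta G\Delta]\,G_0\mathcal C_0^{-1}.\tag{13}$$

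We now bound the factors. The real part of $(1+z)(1-\bar z)$ is $1-\varrho^2\ge1/n$. For real $y$, this implies

$$|(1+z)-\mathrm i(1-z)y|\ge\frac1{n|1-z|},\qquad|(1-z)-\mathrm i(1+z)y|\ge\frac1{2n}.$$

Write $u=n|1-z|\le1+n|\theta|$. The first bound gives $\|G\|_{\rm op},\|G_0\|_{\rm op}\le u$. The second, together with (12), gives $\|G_0\mathcal C_0^{-1}\|_{\rm op}\le2n$.

Let $V=\mathbb E\Delta^2$ have eigenvalues $v_1\ge v_2\ge\cdots$, so that $\sum_jv_j=\gamma^2$. By Cauchy–Schwarz,

$$|x^*\mathbb E[\Delta G\Delta]y|\le u\,\|V^{1/2}x\|\,\|V^{1/2}y\|\qquad\text{for all }x,y .$$

Hence $\mathbb E[\Delta G\Delta]=V^{1/2}\Theta V^{1/2}$ for some $\Theta$ with $\|\Theta\|_{\rm op}\le u$. Inserting this in (13) and applying the product inequality for singular values yields

$$s_{2j-1}(E_{\kappa,\theta})\le\min\{4n,\ 16nu^3v_j\kappa^{-2}\}.$$

This bound justifies exchanging the integrals in (11). Lemma 7 with $\nu=2$ gives $\|\int_0^\infty E_{\kappa,\theta}\,d\kappa\|\le Cnu^{3/2}\gamma$. Finally, by (9) and the second moment bound for $J$,

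$$\big\|\mathbb E\mathcal A-|M|\big\|\le\frac{Cn\gamma}Z\int(1+n|\theta|)^{3/2}J(\theta)\,d\theta\le\frac{C\gamma}n .\qquad∎$$

## A.3 PROOF OF LEMMA 2

Put $\Delta_l=X_l-\bar X$ and $R_l=(I-\mathrm iX_l/\kappa)^{-1}$, and let $\bar R,\bar W$ correspond to $\bar X$. The resolvents are contractions, and $W_l=2R_l-I$. Thus

$$W_l-\bar W=\frac{2\mathrm i}\kappa\bar R\Delta_lR_l=\frac{2\mathrm i}\kappa\bar R\Delta_l\bar R-\frac2{\kappa^2}\bar R\Delta_lR_l\Delta_l\bar R .$$

For a word $U=W_{l_1}\cdots W_{l_j}$, telescoping twice gives

$$U-\bar W^j=\sum_e\bar W^{e-1}(W_{l_e}-\bar W)\bar W^{j-e}+\sum_{e<e'}\bar W^{e-1}(W_{l_e}-\bar W)\bar W^{e'-e-1}(W_{l_{e'}}-\bar W)W_{l_{e'+1}}\cdots W_{l_j}.$$

So $U-\bar W^j$ consists of the linear part $\frac{2\mathrm i}\kappa\sum_e\bar W^{e-1}\bar R\Delta_{l_e}\bar R\,\bar W^{j-e}$ and at most $q^2$ terms of the form $4\kappa^{-2}A_1\Delta_lA_2\Delta_{l'}A_3$, where the $A$'s are contractions. The average over cyclic shifts in (5) cancels the linear part, because $\sum_l\Delta_l=0$.

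Let $E_\kappa=T_\kappa(X_1,\dots,X_q)-T_\kappa(\bar X,\dots,\bar X)$. Counting adjoints, it is a combination of at most $\nu_0=2q^32^q$ matrices $\kappa^{-2}A_1\Delta_lA_2\Delta_{l'}A_3$, with absolute coefficients summing to at most $4q^23^q$. The sum and product inequalities for singular values give

$$s_{2\nu_0(j-1)+1}(E_\kappa)\le\min\Big\{2\cdot3^q,\ 4q^23^q\kappa^{-2}\sum_ls_j(\Delta_l)^2\Big\}.$$

By (10), $\mathcal A-|\bar X|=-Z^{-1}\int_0^\infty E_\kappa\,d\kappa$. Lemma 7 with $\nu=2\nu_0$ proves the claim. ∎

## A.4 PROOF OF LEMMA 3

The $Y_l$ are i.i.d. with mean $y=\lambda w-\nabla f_i(w)$. Each group has at least $b/(8n)$ samples, so their variance is $\gamma^2\le8n\sigma^2/b$.

Apply Lemmas 1 and 2 to each block in (7) and add the squared bounds. The variances of the blocks sum to $\gamma^2$, so

$$\|\mathbb E\,\widehat{\mathrm{prox}}-\mathrm{prox}_h(y)\|\le C\gamma/n,\qquad\mathbb E\|\widehat{\mathrm{prox}}-\mathrm{prox}_h(\bar Y)\|^2\le C^n\gamma^2 .$$

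For any norm $h$, nonexpansiveness gives

$$\mathbb E\|\mathrm{prox}_h(\bar Y)-\mathrm{prox}_h(y)\|^2\le\gamma^2/q\le4\sigma^2/b .$$

Also $\|\lambda w-\mathrm{prox}_h(y)\|\le2B$, because $y-\mathrm{prox}_h(y)$ is a subgradient of $h$.

The Hessian factor in $g_i(w)$ is independent of the $Y_l$. Its mean has operator norm at most $2$, and its mean squared operator norm is at most $8+2B^2/\lambda^2$. Combining these estimates with (2) gives all four bounds. ∎

## A.5 PROOF OF THEOREM 1

The first factor in (2) has operator norm at most $2$ and is $(B/\lambda)$-Lipschitz. The second has norm at most $2B$ and is $3\lambda$-Lipschitz. Hence $\|\nabla F_i\|\le4B$, and $\nabla F$ is Lipschitz with constant $L_F=2B^2/\lambda+6\lambda$.

Condition on the first $k$ rounds. The next client is uniform among those unvisited, and its data are independent of the past. The average of $\nabla F_i(w_k)$ over the unvisited clients is within $8Bk/N$ of $\nabla F(w_k)$. By Lemma 3, the conditional mean $\bar g$ of the update direction satisfies

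$$\|\bar g-\nabla F(w_k)\|\le\beta:=C\sigma/\sqrt{bn}+8BK/N .$$

Thus $\langle\nabla F(w_k),\bar g\rangle\ge\frac12\|\nabla F(w_k)\|^2-\frac12\beta^2$. Smoothness then gives

$$\mathbb EF(w_{k+1})\le\mathbb EF(w_k)-\frac\eta2\mathbb E\|\nabla F(w_k)\|^2+\frac\eta2\beta^2+\frac{L_F\eta^2}2C_*C^n .$$

Summing over $k$ and using (A1),

$$\mathbb E\|\nabla F(\hat w)\|^2\le\beta^2+\frac{2B}{\eta K}+L_F\eta\,C_*C^n .$$

The choices of $K$ and $\eta$ give the first claim. The plug-in bounds of Lemma 3 give the second in the same way. ∎

## A.6 PROOF OF LEMMA 4

Add the point mass at zero to the family $(Q_j)$. Give it weight $1/2$ in both $\pi^0$ and $\pi^1$, and halve the other weights. The mixtures in (8) still agree. The vectors $y^s=\sum_j\pi_j^s\mathrm{prox}_h(\mu_j)$ now satisfy $\|y^0-y^1\|\ge\delta/2$.

**The instances.** Put $w^*=y^0/\lambda$, and choose $R$ with $LR/2>\max_j\|y^0-\mu_j\|$. All clients use the loss

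$$\tilde f(w,\xi)=\phi(w)+\langle y^0-\xi,w\rangle,\qquad\phi(w)=\frac{LR}2\sqrt{R^2+\|w-w^*\|^2}.$$

A client of type $j$ has $\xi\sim Q_j$. We have $0\preceq\nabla^2\phi\preceq\frac L2I$, and the first and third derivatives of $\phi$ are bounded. Each $f_i$ is convex and coercive, and $F_i\ge\inf(f_i+h)$ because $\lambda>L$. There are finitely many types, so Assumption 1 holds with one $B$ for every $N$ and every assignment of types.

**No point is nearly stationary for both populations.** Let $u(w)=\lambda(w-w^*)-\nabla\phi(w)$ and $r=\lambda\|w-w^*\|$. Then $\|u(w)\|\le r$, and $\lambda w-\nabla f_i(w)=u(w)+\mu_j$ for a client of type $j$. Define

$$\begin{aligned}G^s(w)&=\lambda w-\sum_j\pi^s_j\,\mathrm{prox}_h(u(w)+\mu_j)\\&=y^0-y^s+\lambda(w-w^*)-\sum_j\pi_j^s\big[\mathrm{prox}_h(u(w)+\mu_j)-\mathrm{prox}_h(\mu_j)\big].\end{aligned}$$

Each bracket has norm at most $r$. Since $h\ge\tau\|\cdot\|$, the map $\mathrm{prox}_h$ vanishes on the ball of radius $\tau$. The bracket of the added type therefore has norm at most $(r-\tau)_+$. It follows that

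$$\|G^0(w)\|\ge\tfrac12\min\{r,\tau\},\qquad\|G^1(w)\|\ge\tfrac\delta2-2r .$$

Considering $r\le\delta/5$ and $r>\delta/5$ separately, we obtain

$$\|G^0(w)\|^2+\|G^1(w)\|^2\ge\min\{\delta,\tau\}^2/100\qquad\text{for all }w.\tag{14}$$

**The data are indistinguishable.** Under hypothesis $s$, draw the $N$ types independently from $\pi^s$. By (8), the data have the same law under both hypotheses, and so does $\hat w$. By (14), some $s$ has $\mathbb E\|G^s(\hat w)\|^2\ge\min\{\delta,\tau\}^2/200$.

Let $\hat\pi$ be the empirical distribution of the types. Replacing $\pi^s$ with $\hat\pi$ in the first expression for $G^s$ changes it by at most $\epsilon_N=\|\hat\pi-\pi^s\|_1\max_j\|\mu_j\|$, uniformly in $w$. To see this, subtract $\mathrm{prox}_h(u(w))$ from every summand. The common first factor in (2) is at least $I/2$, so

$$2\|\nabla F(w)\|+\epsilon_N\ge\|G^s(w)\| .$$

Since $\mathbb E\epsilon_N^2\to0$, Minkowski's inequality gives $\mathbb E\|\nabla F(\hat w)\|^2\ge\min\{\delta,\tau\}^2/800-o(1)$, uniformly over algorithms. Some fixed assignment of types has at least this risk. ∎

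## A.7 PROOF OF THEOREM 2

The upper bound is Theorem 1 with $n=\lfloor(b-1)/2\rfloor$.

For the lower bound, let $e$ be a coordinate vector. For $x\in[-\sigma,\sigma]$, let $Q_x$ be the law on $\{(\tau-\sigma)e,(\tau+\sigma)e\}$ with mean $(\tau+x)e$. Its variance is at most $\sigma^2$, and the probabilities of $Q_x^{\otimes b}$ are polynomials in $x$ of degree at most $b$. Moreover, $\mathrm{prox}_h((\tau+x)e)=\psi(x)e$, where $\psi$ is $1$-Lipschitz and $\psi(x)=x_+$ for $x\ge-2\tau$.

Let $P$ be the best uniform approximation of $\psi$ on $[-\sigma,\sigma]$ of degree at most $b$, and let $\epsilon$ be its error. By Chebyshev's alternation theorem, a signed measure on $b+2$ points with total variation $2$ annihilates these polynomials and integrates $\psi$ to $2\epsilon$. Its positive and negative parts form a matched pair with gap $2\epsilon$.

It remains to bound $\epsilon$. Put $a=\sigma/(8b)\le\tau$ and $\tilde P(x)=P(x+a/2)-P(x-a/2)$. Then $|\tilde P|\le a+2\epsilon$ on $[-\ell,\ell]$, where $\ell=\sigma-a/2$. Bernstein's inequality states that $|\tilde P'(x)|\le b(\ell^2-x^2)^{-1/2}\max_{[-\ell,\ell]}|\tilde P|$. For $|x|\le a/2$, this is at most $2b(a+2\epsilon)/\sigma$. Since $\psi(a)-2\psi(0)+\psi(-a)=a$,

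$$a-4\epsilon\le\tilde P(a/2)-\tilde P(-a/2)\le(a+2\epsilon)/4 .$$

Thus $\epsilon\ge a/6$, and the pair has gap $\sigma/(24b)\le\tau$. Lemma 4 completes the proof. ∎

## A.8 PROOF OF LEMMA 5

**An exact penalty.** Let $P$ be the orthogonal projection onto $S$, let $P^\perp=I-P$, and put

$$\psi(y)=2\tau_1\|y_-\|_1+\tau_2\|P^\perp y\|,$$

where $y_-$ is the negative part of $y$. With $e=\|y_-\|_1+\|P^\perp y\|$, all entries of $Py$ are at least $-e$. Hence $Py+ey^\circ\in\mathcal K$, and

$$\mathrm{dist}(y,\mathcal K)\le(1+\Gamma)e\le2\Gamma\psi(y)/\tau .$$

Let $\|x\|\le\tau/(2\Gamma)$ and $r=x-\Pi_{\mathcal K}x$, so that $\|r\|\le\|x\|$. Since $\langle r,\Pi_{\mathcal K}y-\Pi_{\mathcal K}x\rangle\le0$, we have

$$\langle r,y-\Pi_{\mathcal K}x\rangle\le\|r\|\,\mathrm{dist}(y,\mathcal K)\le\psi(y)\qquad\text{for all }y .$$

As $\psi$ vanishes on $\mathcal K$, this says that $r\in\partial\psi(\Pi_{\mathcal K}x)$. Therefore

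$$\mathrm{prox}_\psi(x)=\Pi_{\mathcal K}x\qquad\text{for }\|x\|\le\tau/(2\Gamma).\tag{15}$$

**One block.** Consider the penalty (4) on $k\times(k+1)$ matrices. Let $A_0=[\,0\mid P\,]$ and $A_1=\tau_1\mathrm{sign}(A_0)+\tau_2A_0$, with the sign taken entrywise.

At a matrix with compact singular value decomposition $U\Sigma V^\top$, the nuclear norm has directional derivative $\langle UV^\top,H\rangle+\|(I-UU^\top)H(I-VV^\top)\|_*$ (Watson, 1992). Hence

$$h'(A_0;H)=\langle A_1,H\rangle+\tau_1\sum_{(A_0)_{jl}=0}|H_{jl}|+\tau_2\big\|P^\perp H\,\mathrm{diag}(1,P^\perp)\big\|_* .$$

Put $Y=A_1+[\,\tau_1\mathbf 1+x\mid0\,]$. The matrix $H_\omega=\mathrm{prox}_h(\omega A_0+Y)-\omega A_0$ minimizes

$$\Omega_\omega(H)=h(\omega A_0+H)-h(\omega A_0)+\tfrac12\|H-Y\|^2 .$$

By homogeneity and convexity, $\Omega_\omega$ decreases pointwise to $\Omega(H)=h'(A_0;H)+\frac12\|H-Y\|^2$ as $\omega\to\infty$. Let $H_\infty$ minimize $\Omega$. Strong convexity gives

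$$\tfrac12\|H_\omega-H_\infty\|^2\le\Omega(H_\omega)-\Omega(H_\infty)\le\Omega_\omega(H_\infty)-\Omega(H_\infty)\to0 .$$

The terms $\langle A_1,H\rangle$ cancel in $\Omega$. What remains is unchanged when the last $k$ columns of $H$ change sign together. By uniqueness, $H_\infty=[\,y\mid0\,]$ for some $y$. On such matrices, $\Omega$ equals $\psi(y)+\frac12\|y-x\|^2$ up to a constant. By (15), $H_\infty=[\,\Pi_{\mathcal K}x\mid0\,]$ whenever $\|x\|\le\tau/(2\Gamma)$.

**Replication.** Let $R=\lceil4\Gamma^2\rceil$. Define

$$A=I_R\otimes A_0,\qquad A'=I_R\otimes\big(A_1+[\,\tau_1\mathbf 1\mid0\,]\big),\qquad\iota x=R^{-1/2}I_R\otimes[\,x\mid0\,],$$

each padded with zeros to size $m\times m$. Both norms in (4) are invariant under sign changes of rows and columns. By uniqueness, $\mathrm{prox}_h$ therefore preserves this padded block diagonal form. Both norms are additive over diagonal blocks, so $\mathrm{prox}_h$ acts on each block separately.

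If $\|x\|\le\tau$, the preceding step applies to $x/\sqrt R$ in each block. Positive homogeneity of $\Pi_{\mathcal K}$ completes the proof. ∎

## A.9 PROOF OF LEMMA 6

Choose a prime $p$ with $2t<p<4t$. Take the complete $2t$-ary tree of depth $D$ with root $o$. Its number of leaves $\Lambda=(2t)^D$ satisfies $2b\le\Lambda\le2\cdot4^Db$. Below, $\chi$ ranges over the $p^t$ polynomials over $\mathbb F_p$ of degree less than $t$.

**Hiding a bit.** Given $s\in\mathbb F_p$, label the root by $u_o=s$. At each internal node $v$, draw $\chi_v$ uniformly subject to $\chi_v(0)=u_v$. Label the $j$-th child of $v$ by $\chi_v(j)$, for $j=1,\dots,2t$.

We claim that the labels of any set of fewer than $t^D$ leaves have a law that does not depend on $s$. This is trivial at depth zero. At depth $D$, at most $t-1$ subtrees of the root contain $t^{D-1}$ or more of these leaves. By interpolation, the labels of their roots are independent and uniform for every $s$. The subtrees are independent given their root labels. By induction, the observed labels in each remaining subtree have a law that does not depend on its root label. This proves the claim.

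**The cone.** Consider real arrays $z=(z_{v,\chi})$ indexed by internal nodes and polynomials. For $a\in\mathbb F_p$, put

$$\nu_o(a)=\sum_{\chi(0)=a}z_{o,\chi},\qquad\nu_{v'}(a)=\sum_{\chi(j)=a}z_{v,\chi}\quad\text{if $v'$ is the $j$-th child of $v$}.$$

Call $z$ *consistent* if $\nu_v(a)=\sum_{\chi(0)=a}z_{v,\chi}$ for all internal $v$ and all $a$. In that case the total mass $\bar\nu=\sum_a\nu_v(a)$ is the same at every node. With $\epsilon=2^{-D}/32$ and $\ell$ ranging over the leaves, define the linear map

$$\Phi(z)=\Big(\sqrt\Lambda\,\bar\nu,\ \ (\nu_\ell(a))_{\ell,a},\ \ \epsilon\sqrt\Lambda\,\nu_o(0),\ \ \epsilon z\Big).$$

Let $S$ be the image of the consistent arrays. Then $\mathcal K$ is the image of the nonnegative consistent arrays.

Write $\Xi=\Lambda p^t\le(4t)^{t+D}$. The ambient dimension is $k\le3\Xi$. The all-ones array is consistent, with every $\nu_v(a)=p^{t-1}$. The entries of $y^\circ=\Phi(\mathbf 1)/\epsilon$ lie in $[1,32\Xi^2]$. This gives the bounds on $k$ and $\Gamma$.

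**The projection recovers the bit.** Fix a labeling $u$ with polynomials $\chi_v$, and put

$$x(u)=\big(\sqrt\Lambda,\ (\mathbf 1\{u_\ell=a\})_{\ell,a},\ 0,\ 0\big).$$

The array $\mathbf 1\{\chi=\chi_v\}$ is nonnegative and consistent. There are fewer than $\Lambda$ internal nodes, so its image lies within $2\epsilon\sqrt\Lambda$ of $x(u)$. The same is then true of $\Pi_{\mathcal K}x(u)=\Phi(z)$. For this $z\ge0$ we deduce

$$|\bar\nu-1|\le2\epsilon,\qquad\sum_\ell\big(1-\nu_\ell(u_\ell)\big)\le2\epsilon\Lambda .$$

Let $e_v=\bar\nu-\nu_v(u_v)$ be the mass on wrong labels at $v$. The last display gives $\sum_\ell e_\ell\le4\epsilon\Lambda$.

Any $\chi\ne\chi_v$ differs from $\chi_v$ at more than $t$ of the points $1,\dots,2t$. The wrong masses of the children of $v$ therefore sum to at least $t\sum_{\chi\ne\chi_v}z_{v,\chi}\ge te_v$. Iterating down the tree gives $\sum_\ell e_\ell\ge t^De_o$, so $e_o\le4\epsilon2^D=1/8$. We conclude that

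$$\nu_o(0)=\bar\nu-e_o\ge\tfrac34\ \text{ if }u_o=0,\qquad\nu_o(0)\le e_o\le\tfrac14\ \text{ if }u_o=1.\tag{16}$$

**The matched pair.** Let $Q_u$ be the law of $\big(\sigma/\sqrt\Lambda,\ \sigma\mathbf e_{\ell,u_\ell},\ 0,\ 0\big)$, where $\ell$ is a uniform leaf and $\mathbf e_{\ell,a}$ is a coordinate vector. Its variance is at most $\sigma^2$. Its mean is $\sigma x(u)/\Lambda$, which has norm $\sigma\sqrt{2/\Lambda}\le\sigma/\sqrt b$.

For $s\in\{0,1\}$, let $\pi^s$ be the law of the labeling with $u_o=s$. A sample of size $b$ shows the labels of at most $b<t^D$ leaves, chosen independently of $u$. So the two mixtures in (8) agree. By (16) and positive homogeneity, the third component of $\Phi$ gives a gap of at least

$$\frac\sigma\Lambda\cdot\frac{\epsilon\sqrt\Lambda}2=\frac{2^{-D}\sigma}{64\sqrt\Lambda}\ge\frac{4^{-D}\sigma}{91\sqrt b}.\qquad∎$$

## A.10 PROOF OF THEOREM 3

The upper bound is the plug-in part of Theorem 1.

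For the lower bound, take the cone and the matched pair of Lemma 6. Its means have norm at most $\sigma/\sqrt b\le\tau$, and the assumed size of $m$ permits the use of Lemma 5. Push every $Q_u$ forward by $x\mapsto\omega A+A'+\iota x$. This preserves the variances and the equality of the mixtures. There are finitely many means, so for large $\omega$ we obtain a matched pair for $\mathrm{prox}_h$ with gap $4^{-D}\sigma/(100\sqrt b)\le\tau$. Lemma 4 gives $\mathcal E(h,b)\ge c\,16^{-D}\sigma^2/b$.

For (i), take $D=\lceil2/\epsilon\rceil$. Then $(t+D)\log(4t)\le C_\epsilon b^\epsilon$.

For (ii), take $D=\lceil2\log(b+1)/\log\log(b+1)\rceil$. Then $t\le2\sqrt{\log(b+1)}$, so $(t+D)\log(4t)\le C\log b$, while $16^{-D}\ge c\,b^{-C/\log\log b}$. ∎
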